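\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Optimal Damping Parameters for the\\ Space-Time Multigrid Smoother for the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaudet-Dumas, Gander and Pogo\v{z}elskyt\.{e} found the damping parameter in $(0,1]$ that minimizes the smoothing factor of the block-Jacobi smoother of Space-Time Multigrid, for four coarsening strategies. We give a shorter proof of their theorem. First, a termwise bound reduces the smoothing factor to two parabolas; second, a single affine function decides where their maximum is smallest. All time coarsening factors are treated at once, and the parameter regions in which one Fourier mode dominates another are never computed. The setting is that of the original theorem: Local Fourier Analysis of the one-dimensional heat equation with centered finite differences and Backward Euler, where the frequencies are continuous or lie on a grid containing the cutoff frequencies.
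\end{abstract}

\section{Introduction}

On computers with very many cores, distributing only the spatial unknowns of an evolution problem eventually stops reducing the run time. This has motivated methods that work on many time steps at once, such as Parareal~\cite{LMT} and Multigrid Reduction-in-Time~\cite{MGRIT}; see~\cite{Gander,GWZ} for surveys. For parabolic problems, multigrid can also be applied to the whole space-time system, as in~\cite{HV}.

We consider the Space-Time Multigrid algorithm (STMG) of Gander and Neum\"uller~\cite{GN}, whose smoother is a block-Jacobi iteration with damping parameter $\omega$. They identified $\omega=1/2$ as the best choice for semi-coarsening in time. Keeping this value, they showed that coarsening in space as well requires the ratio $\sigma:=\tau/h^2$ to be large enough, where $\tau$ is the time step and $h$ the mesh size. A related analysis for linear advection can be found in~\cite{VBLG}.

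Chaudet-Dumas, Gander and Pogo\v{z}elskyt\.{e}~\cite[Theorem~1]{CGP} then minimized the smoothing factor over $\omega\in(0,1]$ for every $\sigma>0$, for the one-dimensional heat equation with centered finite differences and Backward Euler. Their theorem covers both semi-coarsenings, full coarsening, and coarsening by $4$ in time and $2$ in space. Their proof is the only one of the complete statement that we know of. It uses three lemmas to locate the worst Fourier mode for every pair $(\sigma,\omega)$, and then follows the smoothing factor through the resulting regions, separately for each strategy.

The purpose of this note is to prove the same theorem without these regions. It is enough to compare two modes at $\omega=1/2$ and, if the spatial one is worse, to solve one linear equation. The formulas and the two extremal modes are those of~\cite{CGP}; our contribution is the shorter argument, which uses no result of~\cite{CGP} or~\cite{GN}. We do not address the two-level analysis that is also carried out in~\cite{CGP}.

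Sections~\ref{sec:model} and~\ref{sec:stmg} fix the discrete problem and the smoother, and Section~\ref{sec:lfa} defines the smoothing factor. The whole proof is in Section~\ref{sec:smoother}. In Section~\ref{sec:comparison}, we compare it with earlier arguments.

\section{Model problem}\label{sec:model}

We discretize $\partial_t u=\partial_{xx}u+f$ on $(0,1)\times(0,T)$, with given initial data and homogeneous Dirichlet conditions, using the stencil $A_h=h^{-2}[\,1\;\;{-2}\;\;1\,]$ in space and Backward Euler in time. With $N_x$ unknowns in space and $N_t$ time steps, this gives
\begin{equation}\label{eq:system}
Q\boldsymbol u_n-\boldsymbol u_{n-1}=\tau\boldsymbol f_n,\qquad n=1,\dots,N_t,\qquad Q:=I-\tau A_h .
\end{equation}
Let $L$ be the block bidiagonal matrix of this system, and $D=\operatorname{diag}(Q,\dots,Q)$ its block diagonal.

\section{Space-Time Multigrid}\label{sec:stmg}

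STMG solves~\eqref{eq:system} by alternating smoothing steps and corrections from a coarser space-time grid. The smoother has the iteration matrix $S=I-\omega D^{-1}L$, with $\omega\in(0,1]$, so it acts on an error $\boldsymbol e$ by
\begin{equation}\label{eq:smoother}
(S\boldsymbol e)_n=(1-\omega)\boldsymbol e_n+\omega Q^{-1}\boldsymbol e_{n-1}.
\end{equation}
The coarse grid has steps $(m\tau,h)$ for semi-coarsening in time, $(\tau,2h)$ for semi-coarsening in space, or $(m\tau,2h)$, where $m\ge2$ is an integer. In the last case, $m=2$ is full coarsening and $m=4$ is the strategy introduced in~\cite{CGP}.

\section{Analysis techniques}\label{sec:lfa}

Local Fourier Analysis~\cite{Brandt,TOS} disregards the boundary and initial conditions and applies~\eqref{eq:smoother} to the modes $e^{in\theta_t}e^{ij\theta_x}$, where $j$ is the space index and $\theta_t,\theta_x\in(-\pi,\pi]$. On such a mode, $Q$ acts as multiplication by $1+2\sigma(1-\cos\theta_x)$, and the time shift as multiplication by $e^{-i\theta_t}$. Hence $S$ has the symbol
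\begin{equation}\label{eq:symbol}
\hat S=1-\omega+\omega\,r\,e^{-i\theta_t},\qquad r=r(\theta_x):=\frac1{1+2\sigma(1-\cos\theta_x)}\in(0,1].
\end{equation}

A mode is \emph{high in time} if $\theta_t\notin(-\pi/m,\pi/m]$, and \emph{high in space} if $\theta_x\notin(-\pi/2,\pi/2]$. The set $\Theta^{high}$ consists of the modes that are high in at least one coarsened direction. The smoothing factor is
\[
\mu_S(\omega):=\max_{(\theta_t,\theta_x)\in\Theta^{high}}|\hat S|,
\]
and a damping parameter $\omega^*$ is \emph{optimal} if it minimizes $\mu_S$ on $(0,1]$.

As in the proofs of~\cite{CGP}, the frequencies range over intervals. Everything below also holds for the discrete frequencies $2k\pi/N_t$ and $2l\pi/N_x$, provided that they include the cutoffs $-\pi/m$ and $-\pi/2$, that is, $2m\mid N_t$ and $4\mid N_x$. Remark~\ref{rem:grid} shows that some such condition is necessary.

\section{Analysis of the smoother}\label{sec:smoother}

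Fix $\sigma>0$ and set
\[
c:=1+2\sigma,\qquad q:=1/c\in(0,1),\qquad a:=\cos(\pi/m)\in[0,1).
\]

\begin{lemma}\label{lem:max}
Let $\omega\in(0,1]$. The maximum of $|\hat S|^2$ is $F(\omega)$ over the modes that are high in time, and $G(\omega)$ over the modes that are high in space, where
\begin{align*}
F(\omega)&:=(1-\omega)^2+2\omega(1-\omega)\,a+\omega^2=1-2(1-a)\,\omega(1-\omega),\\
G(\omega)&:=(1-\omega)^2+2\omega(1-\omega)\,q+\omega^2q^2=\bigl(1-(1-q)\,\omega\bigr)^2 .
\end{align*}
\end{lemma}

\begin{proof}
By~\eqref{eq:symbol}, $|\hat S|^2=(1-\omega)^2+2\omega(1-\omega)\,r\cos\theta_t+\omega^2r^2$. If the mode is high in time, then $r\cos\theta_t\le ra\le a$ and $r\le1$, with equalities at $(\theta_t,\theta_x)=(-\pi/m,0)$. If it is high in space, then $r\cos\theta_t\le r\le q$, with equalities at $(0,-\pi/2)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{CGP}}]\label{thm:main}
For the discretization~\eqref{eq:system}, with the frequencies of Section~\ref{sec:lfa} and any $\sigma>0$, the smoothing factor has a unique minimizer $\omega^*$ in $(0,1]$, which is given as follows.
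\begin{enumerate}
\item[(i)] For semi-coarsening in time, $\omega^*=\frac12$.
\item[(ii)] For semi-coarsening in space, $\omega^*=1$.
\item[(iii)] For coarsening by $2$ in time and $2$ in space,
\[
\omega^*=\begin{cases}\frac12&\text{if }\sigma>\frac1{\sqrt2},\\[4pt]
\dfrac{2c}{c^2+2c-1}&\text{otherwise.}\end{cases}
\]
\item[(iv)] For coarsening by $4$ in time and $2$ in space,
\[
\omega^*=\begin{cases}\frac12&\text{if }\sigma>\frac{\sqrt2-2+\sqrt{2-\sqrt2}}{2},\\[4pt]
\dfrac{\sqrt2c^2-2c}{(\sqrt2-1)c^2-2c+1}&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $F$ increases strictly with $|\omega-\frac12|$, and $G$ decreases strictly on $(0,1]$. This proves (i) and (ii), where $\mu_S^2=F$ and $\mu_S^2=G$ by Lemma~\ref{lem:max}.

When both directions are coarsened, $\mu_S^2=\max\{F,G\}$. The terms $(1-\omega)^2$ cancel in $F-G$, so
\begin{equation}\label{eq:affine}
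F(\omega)-G(\omega)=\omega\,\ell(\omega),\qquad \ell(\omega):=(1-q^2)\,\omega-2(q-a)(1-\omega).
\end{equation}
The function $\ell$ is affine, and $\ell(1)>0$.

If $\ell(\frac12)>0$, then $\mu_S^2=F$ at $\frac12$, and any other $\omega$ makes $F$ larger. Thus $\omega^*=\frac12$.

If $\ell(\frac12)\le0$, then $\ell$ has a zero $\omega_0\in[\frac12,1)$, at which $\mu_S^2=F=G$. Any larger $\omega$ makes $F$ larger, and any smaller $\omega$ makes $G$ larger. Thus $\omega^*=\omega_0$.

Since $2\ell(\frac12)=2+2a-(1+q)^2$ and $q=1/c$, we have shown that
\begin{equation}\label{eq:general}
\omega^*=\begin{cases}\frac12&\text{if }c>c_m:=\dfrac1{\sqrt{2+2a}-1},\\[10pt]
\dfrac{2c-2ac^2}{(1-2a)c^2+2c-1}&\text{otherwise.}\end{cases}
\end{equation}
For $m=2$ we have $a=0$ and $c_2=\sqrt2+1$. For $m=4$ we have $2a=\sqrt2$ and
\[
c_4=(\sqrt2-1)\Bigl(1+\sqrt{2+\sqrt2}\Bigr)=\sqrt2-1+\sqrt{2-\sqrt2}.
\]
With $\sigma=(c-1)/2$, these two instances of~\eqref{eq:general} are (iii) and (iv).
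\end{proof}

\begin{remark}\label{rem:general}
Formula~\eqref{eq:general} was proved for every integer $m\ge2$. The corresponding smoothing factor is $\cos(\pi/(2m))$ in the first case and $1-(1-q)\omega^*$ in the second. Moreover, its proof uses only that $0\le r\le1$, that $r(0)=1$, and that the maximum $q=1/c$ of $r$ over the high spatial frequencies lies in $(0,1)$. For centered differences with mesh size $h$ in $d$ dimensions, coarsened by $2$ in each of them, we have $1/r=1+2\sigma\sum_{k=1}^d(1-\cos\theta_{x_k})$, and again $q=1/(1+2\sigma)$. Theorem~\ref{thm:main} therefore holds there unchanged.
\end{remark}

\begin{remark}\label{rem:grid}
On a frequency grid that misses a cutoff, the formulas in terms of $\sigma$ can fail. Take full coarsening with $N_t=4$, $N_x=6$ and $\sigma=\frac12$. The high spatial frequencies are $\pm2\pi/3$ and $\pi$, so the maximum of $r$ over them is $2/5$. By Remark~\ref{rem:general}, formula~\eqref{eq:general} applies with $c=5/2>c_2$ and gives $\omega^*=\frac12$, whereas (iii) would give $4/7$.
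\end{remark}

\section{Comparison with earlier arguments}\label{sec:comparison}

The expansion of $|\hat S|^2$ and the optimization for semi-coarsening in time appear in~\cite[Lemmas~3.8 and~3.9]{GN}, for a finite element discretization in space. Comparing the damping in time and in space at $\omega=\frac12$ is also the idea behind the coarsening criterion of that paper. Our Lemma~\ref{lem:max} condenses Lemmas~1 and~2 and Lemma~3(i)--(ii) of~\cite{CGP}, where the monotonicity of the two parabolas is used as well.

The saving is in the two mixed strategies. In~\cite[Lemma~3(iii)--(iv)]{CGP}, the inequality $F\le G$ is solved in the $(c,\omega)$-plane, once for $m=2$ and once for $m=4$. The second solution involves a rational function whose denominator changes sign at $c\approx4.26$, and its computation is omitted there. The thresholds in $\sigma$ and the intervals on which $\mu_S$ is monotone are then described with reference to a plot of the two regions.

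The proof above needs neither these regions nor these intervals. It evaluates $\mu_S$ at a single candidate, and rules out every other $\omega$ with one of the lower bounds $F$ and $G$. Both the threshold and the candidate are read from~\eqref{eq:affine}. The denominator in~\eqref{eq:general} is $c^2$ times the slope of $\ell$, and it is used only when $\ell(\frac12)\le0<\ell(1)$, so its sign needs no discussion.

Balancing an increasing quantity against a decreasing one is itself classical: it gives the usual damping parameter for point Jacobi~\cite{TOS}. Minimizing $\max_\lambda|1-\omega+\omega\lambda|$ over a set of complex numbers $\lambda$ is the extrapolation problem studied in general in~\cite{Hadjidimos,OS}. That theory is not needed here.

\section{Conclusion}

The four optimal damping parameters of~\cite{CGP} follow from one termwise bound and one affine function. The same argument gives uniqueness, and covers every integer time coarsening factor and every space dimension. It concerns the smoothing factor only. The parameter that minimizes the convergence factor of the whole cycle, which is computed numerically in~\cite{CGP}, involves coupled modes and would require a different argument.

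\end{document}
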